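# Distributed Parameter Estimation with Locally Known Nonlinear Models: Sharp Thresholds for Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $N$ sensors observes an $M$-dimensional parameter through nonlinear functions in additive noise. Each sensor knows only its own function. We ask when communication polynomial in $M$ suffices for estimation, if local computation is unrestricted. Nonlinearity is measured by the bi-Lipschitz distortion $\kappa$ of the stacked observation map, and cost is the worst case over models of that distortion.

We find two thresholds. If the distortion bound holds on an arbitrary parameter set, the threshold is $\kappa^2=N/(N-1)$. Below it, the number of bits is nearly linear in $M$. Above it, some parameter sets require exponentially many bits. If the bound holds on all of $\mathbb R^M$, the threshold is
$$\sqrt{\kappa^2-1}=\frac{\pi\zeta/2+o(1)}{\ln N}\quad(N\to\infty),\qquad \zeta\tanh\zeta=1 .$$
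Below this threshold, a new algorithm uses $N^2M^2$ bits up to logarithmic factors, with no monotonicity assumption. Above it, every protocol needs exponentially many bits in $M$, even with noise-free data and perfect links. Both algorithms run over noisy, failing, one-bit links, given a spanning tree.

## I. Introduction

### A. Background and Motivation

Kar, Moura, and Ramanan [1] proposed *separable estimability* as the nonlinear counterpart of global observability. For a signal in additive noise, it holds whenever the stacked map $f=(f_1,\dots,f_N)$ is continuous and invertible.

Their two nonlinear algorithms ask different things of a sensor. In $\mathcal{NU}$, a sensor uses only its own model, but the verifiable conditions for convergence include monotonicity. In $\mathcal{NLU}$, monotonicity is unnecessary, but each sensor inverts a function that depends on all the models. Later algorithms retain monotonicity, through exponential family structure [2] or by assumption [3, Assumption M7].

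Can sensors that know only their own models do without monotonicity? In fixed dimension they can exchange tables of their functions. In the field estimation problems that motivate [1], however, $M$ is large, and such tables are exponentially long. The question is therefore quantitative: how much nonlinearity can a network handle with polynomial communication?

We measure nonlinearity by a constant $\kappa$ such that
$$\|x-x'\|\le\|f(x)-f(x')\|\le\kappa\|x-x'\|,\qquad x,x'\in\mathcal U. \tag{1}$$
An observable linear model with a known Grammian has $\kappa=1$ after a change of variables. Under (1), a fusion center recovers the parameter stably for every $\kappa$. We show that a network can do so cheaply only up to a threshold, which is set by the number of sensors.

**Algorithms $\mathcal{HC}$ and $\mathcal{CL}$.** All results allow unlimited local computation and concern the worst model satisfying (1).

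The *hull consensus* algorithm $\mathcal{HC}$ applies to any parameter set $\mathcal U$. The sensors seek a common point of the convex hulls of their local solution sets. This succeeds when $\kappa^2<N/(N-1)$. For any larger $\kappa^2$, there are sets $\mathcal U$ on which every protocol needs exponentially many bits (Theorems 2 and 3).

The *cooperative linearization* algorithm $\mathcal{CL}$ applies when $\mathcal U=\mathbb R^M$. The sensors jointly generate probe points over which their averaged finite differences admit nearly linear upper bounds. The sum of the slopes then replaces a gradient. For large $N$, this tolerates $\kappa^2-1$ of order $1/\ln^2N$ rather than $1/N$. No protocol with subexponential communication improves the leading constant (Theorems 7 and 8).

In particular, for any fixed $\kappa>1$ and sufficiently many sensors, global observability does not guarantee estimation with subexponential communication.

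**Relation to earlier work.** The communication cost of distributed convex optimization is studied in [4], [5]. An exponential bound for general nonconvex Lipschitz objectives follows from set disjointness [6]. We also reduce from disjointness, in the promise form of [7]. The difficulty here is to keep the model nearly isometric, so that the least-squares objective is everywhere within a factor $\kappa^2$ of a quadratic.

Projection methods in networks appear in [8], their use on convexified measurement constraints in [9], and protocols for intersecting convex hulls in [10]. What $\mathcal{HC}$ adds is an inequality that says when convexification makes progress.

Logarithmic spirals are classical in the study of nearly isometric maps [11], [12]. Mahabadi et al. [13] show that turning a curve through a fixed angle between scales $t$ and $1$ costs distortion $1+\Theta(1/\ln^2(1/t))$. We need the leading constant for two-sided curves, so we include proofs (Lemmas 11 and 14).

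The design of $\mathcal{CL}$ borrows two ideas. One is that no-regret dynamics can coordinate players with private payoffs cheaply [14]. The other is the averaging over commuting maps used in the Markov–Kakutani fixed point theorem.

Section II formulates the problem. Sections III and IV treat arbitrary parameter sets and $\mathbb R^M$, respectively, and Section V concludes. Quoted results and geometric proofs are in the appendices.

### B. Notation

Norms are Euclidean, $B(x,r)$ is a closed ball, $\angle$ denotes the angle between two vectors, and $[K]=\{1,\dots,K\}$. We regard $\mathbb R^M$ as a subspace of $\mathbb R^{M+1}$ with unit normal $w$. The letters $c,C$ denote positive absolute constants whose values may change. Throughout,
$$a=\sqrt{\kappa^2-1},\qquad N_a=\exp\Big(\frac{\pi\zeta}{2a}\Big),$$
where $\zeta=1.1996\ldots$ is the positive root of $\zeta\tanh\zeta=1$. Differentiation gives
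$$\max_{z\ge0}\frac{z^2}{\cosh^2z}=\frac{\zeta^2}{\cosh^2\zeta}=\zeta^2-1. \tag{2}$$

## II. Problem Formulation

There are $N\ge2$ sensors. The parameter satisfies $\theta^*\in\mathcal U\subset\mathbb R^M$ and $\|\theta^*\|\le1$.

- **(A.1) Observations.** Sensor $n$ observes $z_n(i)=f_n(\theta^*)+\xi_n(i)\in\mathbb R^{M_n}$. The stacked noise is i.i.d. over time, with mean zero and finite covariance $S$. It may be correlated across sensors.
- **(A.2) Distortion.** The stacked map $f$ satisfies (1).
- **(A.3) Local knowledge.** All sensors know $M,N,\mathcal U,\kappa$. Only sensor $n$ knows $f_n$. Local computation is unrestricted.
- **(A.4) Links.** The sensors know a spanning tree. In one iteration, a tree link takes a symbol $X=\pm1$ and delivers $Y\in\{-1,0,1\}$, where $0$ is a failure. For a known $\chi>0$, we have $\mathbb E[XY\mid X,\text{past}]\ge\chi$.

Such a tree exists for the i.i.d., mean-connected, quantized links of [1]. Assumption (A.4) also allows bit errors.

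**Upper bounds.** Let $y_n$ be the mean of the first $i$ observations at sensor $n$, and put $\xi=y-f(\theta^*)$. Then $\mathbb E\|\xi\|^2=\operatorname{tr}S/i$. Our algorithms take $y$ as fixed input.

They use the network only to add vectors. Fixed-length words are summed up the tree, and the total is sent back down. This costs $2(N-1)$ words per coordinate.

We count bits as if the links were perfect. To run a $B$-bit algorithm under (A.4), repeat each bit $\lceil2\chi^{-2}\ln(B/\alpha)\rceil$ times and decode by the sign of the sum. By the Azuma–Hoeffding inequality, all bits are correct with probability at least $1-\alpha$.

**Lower bounds.** These are proved in a setting that favors the sensors.

**Definition 1.** Give the sensors the exact data $y_n=f_n(\theta^*)$, common randomness, and a perfect broadcast channel. A protocol *locates the parameter with $B$ bits* if it never sends more than $B$ bits and, for every model satisfying (A.2) and every $\theta^*$, sensor 1 outputs a point of $B(\theta^*,1/2)$ with probability at least $9/10$.

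Observation noise and link impairments with a fixed law can be simulated from the common randomness. The lower bounds therefore hold in their presence too.

## III. Arbitrary Parameter Sets: Algorithm $\mathcal{HC}$

### A. Algorithm $\mathcal{HC}$ and Main Results

Suppose that
$$\gamma=1-(N-1)(\kappa^2-1)>0,$$
which is the condition $\kappa^2<N/(N-1)$. Suppose also that the sensors know a number $\nu\ge\max_n\|\xi_n\|$. Fix $\epsilon\in(0,1/2]$.

**Algorithm $\mathcal{HC}$.** Start from $x=0$ and $r=1$. While $r\ge\max(\epsilon,48\sqrt N\nu/\gamma)$, perform the following stage.

1. Sensor $n$ forms $Z_n=\{z\in\mathcal U\cap B(x,r):\|f_n(z)-y_n\|\le\nu\}$. Let $\Pi_n$ be the projection onto its closed convex hull.
2. Starting from $z=x$, the network repeats $z\leftarrow\frac1N\sum_n\Pi_nz$ for $T=\lceil8N/\gamma\rceil$ steps. Each step has rounding error at most $\gamma r/(8T)$.
3. Set $x\leftarrow z$ and $r\leftarrow(1-\gamma/8)r$.

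**Theorem 2 ($\mathcal{HC}$: accuracy and cost).** Under (A.2), (A.3), and the two suppositions above, $\mathcal{HC}$ ends with
$$\|x-\theta^*\|\le\max(\epsilon,48\sqrt N\nu/\gamma)$$
at every sensor. It sends $O\big(N^2M\gamma^{-2}\ln(NM/\gamma)\ln(1/\epsilon)\big)$ bits.

**Theorem 3 (Converse).** Fix $N\ge2$ and $\kappa^2>N/(N-1)$. There is $c'>0$ such that, for all large $M$, some compact star-shaped set $\mathcal U\subset\mathbb R^M$ requires at least $e^{c'M}$ bits to locate the parameter.

### B. Convergence of $\mathcal{HC}$: Proof of Theorem 2

**Lemma 4.** Suppose $\theta^*\in B(x,r)$. Let $c_n$ lie in the closed convex hull of $Z_n$, and put $\bar c=\frac1N\sum_nc_n$. Then
$$\|\bar c-\theta^*\|^2\le(1-\gamma)r^2+2\sum_n\|c_n-\bar c\|^2+12\sqrt N\,r\nu .$$

*Proof.* By continuity, we may assume $c_n=\mathbb EX_n$, where the $X_n\in Z_n$ are independent and finitely supported. Put
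$$m_n=\mathbb Ef(X_n),\qquad s_n=\mathbb E\|X_n-c_n\|^2\le r^2,\qquad V_n=\mathbb E\|f(X_n)-m_n\|^2 .$$
Apply (1) to two independent copies of $X_n$, to the pair $(X_j,X_n)$, and to the pair $(\theta^*,X_n)$. Taking expected squares gives
$$V_n\ge s_n, \tag{3}$$
$$\|m_j-m_n\|^2+V_j+V_n\le\kappa^2\big(\|c_j-c_n\|^2+s_j+s_n\big),\quad j\ne n, \tag{4}$$
$$\|\theta^*-c_n\|^2+s_n\le\|f(\theta^*)-m_n\|^2+V_n. \tag{5}$$

Let $m$ be the stacked vector whose $j$th block is the $j$th block of $m_j$. The definition of $Z_j$ gives $\|m-f(\theta^*)\|\le2\sqrt N\nu$. Since $\|f(\theta^*)-m_n\|\le2\kappa r$ and $\kappa^2<2$,
$$\|f(\theta^*)-m_n\|^2\le\|m-m_n\|^2+12\sqrt N\,r\nu .$$
In the sum $\sum_n\|m-m_n\|^2$, a pair $j<n$ contributes only blocks $j$ and $n$ of $m_j-m_n$. Hence, by (4),
$$\sum_n\|m-m_n\|^2\le\sum_{j<n}\|m_j-m_n\|^2\le(N-1)\sum_n(\kappa^2s_n-V_n)+\kappa^2N\sum_n\|c_n-\bar c\|^2 .$$

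Now sum (5) over $n$ and insert these bounds. By (3), the variance terms total
$$\sum_n\big[(N-1)(\kappa^2-1)s_n-(N-2)(V_n-s_n)\big]\le N(1-\gamma)r^2 .$$
Dividing by $N$ and using convexity of the squared norm proves the lemma. ∎

*Proof of Theorem 2.* We show that each stage preserves $\theta^*\in B(x,r)$. This inclusion puts $\theta^*$ in every $Z_n$. An unrounded step $z\mapsto z^+$ therefore satisfies
$$\|z^+-\theta^*\|^2\le\|z-\theta^*\|^2-\frac1N\sum_n\|\Pi_nz-z\|^2 .$$
So some step has $\sum_n\|\Pi_nz-z\|^2\le Nr^2/T\le\gamma r^2/8$.

At that step, Lemma 4 with $c_n=\Pi_nz$ gives $\|z^+-\theta^*\|^2\le(1-\gamma/2)r^2$. Later steps do not increase this distance. The averaged projection is nonexpansive, so rounding adds at most $\gamma r/8$ in total. The final distance is at most $(1-\gamma/8)r$.

There are $O(\gamma^{-1}\ln(1/\epsilon))$ stages. Expressing vectors relative to $x$ and $r$, words of $O(\ln(NM/\gamma))$ bits suffice. ∎

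### C. The Converse: Proof of Theorem 3

The next two lemmas are used again in Section IV. The first is proved in Appendix C.

**Lemma 5.** Let $0<\delta\le1/4$, $s=\lceil65/\delta^2\rceil$, and $K=\lfloor\frac12e^{\delta^2M/66}\rfloor$. There are unit vectors $u_1,\dots,u_K\in\mathbb R^M$ such that:

(i) $|\langle u_j,u_l\rangle|\le\delta$ for $j\neq l$;

(ii) every matrix whose columns are at most $s$ of these vectors has operator norm at most $8$.

Call sets $A_1,\dots,A_N\subset[K]$ *uniquely intersecting* if they have one common element and are otherwise pairwise disjoint.

**Lemma 6.** Let $\mathcal U$ contain these vectors, with $K\ge2$. Suppose there are maps $\varphi_A$ on $\mathcal U$, for $A\subset[K]$, and a vector $y^\circ$ such that:

(i) $\varphi_A(u_j)=y^\circ$ whenever $j\in A$;

(ii) $(\varphi_{A_1},\dots,\varphi_{A_N})$ satisfies (1) whenever the sets are uniquely intersecting.

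Then locating the parameter requires at least $cK/N^2-C\ln(NK)$ bits.

*Proof.* Let player $n$ hold $A_n$, where the sets are either pairwise disjoint or uniquely intersecting. The players run the protocol with $f_n=\varphi_{A_n}$ and $y_n=y^\circ$, stopping at its bit budget. Player 1 announces the index $j$ of the $u_j$ nearest to the output. They accept if $j\in A_1\cap A_2$.

Pairwise disjoint sets are never accepted. If the sets share the element $j$, the run is a valid instance with $\theta^*=u_j$. Distinct $u_j$ are more than $1$ apart, so the players accept with probability at least $9/10$. The bound follows from (R.1) in Appendix A. ∎

*Proof of Theorem 3.* Choose $\delta\le1/4$ with $\frac N{N-1}\cdot\frac{1+\delta}{1-\delta}\le\kappa^2$. Let $\mathcal U$ be the union of the segments $[0,u_j]$. For $0\le\sigma\le1$, put
$$\varphi_A(\sigma u_j)=\begin{cases}\sigma w,&j\in A,\\ \sigma u_j,&j\notin A.\end{cases}$$
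Each map preserves distances within a segment.

Consider points on segments $j\ne l$. A sensor whose set does not contain both indices multiplies their squared distance by a factor in $[\frac1{1+\delta},\frac1{1-\delta}]$. A sensor whose set contains both has a factor in $[0,\frac1{1-\delta}]$. For uniquely intersecting sets, there is at most one sensor of the second kind.

The total factor thus lies in $[\frac{N-1}{1+\delta},\frac N{1-\delta}]$. After a common rescaling, Lemma 6 applies. ∎

## IV. Models on the Whole Space: Algorithm $\mathcal{CL}$

From now on $\mathcal U=\mathbb R^M$. The sensors can then probe the model at sums of candidate directions, which the star-shaped set above did not allow.

### A. Algorithm $\mathcal{CL}$

Let $0<a\le a_0$, where $a_0$ is a small absolute constant. Fix $\epsilon,\alpha\in(0,1/2]$, and set
$$t=\frac{2e^{37\zeta}}{N_a},\qquad k=\Big\lceil\frac{5N}{a^2}\Big\rceil,\qquad \mathcal G=\frac a{\sqrt M}\mathbb Z^M\cap B(0,2).$$
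Every point of $B(0,3/2)$ is within $a/2$ of $\mathcal G$. A volume bound gives $\ln|\mathcal G|\le CM\ln(1/a)$.

Let $\mathcal Q$ be the set of probability distributions on $\mathcal G$ with **mean zero**. Write $H(q)$ for the entropy of $q$, and $q[R]$ for the expectation of a function $R$ under $q$. Put
$$J=\lceil a^{-2}\ln(1/\epsilon)\rceil,\qquad T=\big\lceil C_0Na^{-2}\big(\ln|\mathcal G|+\ln(J/\alpha)\big)\big\rceil,$$
where $C_0$ is a large absolute constant.

**Algorithm $\mathcal{CL}$.** Start from $x=0$ and perform $J$ stages of the following form.

1. **Innovation.** Sensor $n$ computes $e_n=y_n-f_n(x)$. By adding the numbers $\|e_n\|^2$, rounded upward, the network obtains $\rho>0$ with $\|e\|\le\rho\le\|e\|+\epsilon$. Put $L_n=2\kappa\|e_n\|/\rho$.

2. **Probing.** In round $l=1,\dots,T$, sensor $n$ chooses
$$q_n^l=\arg\max_{q\in\mathcal Q}\Big\{\sum_{l'<l}q[R_n^{l'}]+L_n\sqrt{T/\ln|\mathcal G|}\;H(q)\Big\}.$$
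It draws $j$ uniformly from $\{0,\dots,k-1\}$ and lets $W_n$ be the sum of $j$ independent samples from $q_n^l$. The sensors draw independently. The network computes the probe point $p^l=x+\rho t\sum_nW_n$. Sensor $n$ privately records the function
$$R_n^l(u)=\frac{\langle e_n,\ f_n(p^l+\rho tu)-f_n(p^l)\rangle}{t\rho^2}.$$

3. **Linearization.** Let $\bar R_n=\frac1T\sum_lR_n^l$ and $\beta_n=\max_{q\in\mathcal Q}q[\bar R_n]$. By linear programming duality, there is $v_n\in\mathbb R^M$ with
$$\bar R_n(u)\le\langle v_n,u\rangle+\beta_n\qquad\text{for all }u\in\mathcal G. \tag{6}$$
Sensor $n$ computes such a vector.

4. **Update.** The network computes $\tilde v$ within $a/2$ of $v=\sum_nv_n$. Every sensor sets $x\leftarrow x+5a\rho\,\tilde v$.

### B. Discussion and Main Results

Each sensor tries to make its own finite differences large, using directions that average to zero. The random length of its walk prevents it from succeeding, because its expected reward telescopes. Since it has small regret, no mean-zero distribution would have earned much either. Thus the intercepts $\beta_n$ in (6) are small.

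On the other hand, one common direction, pointing toward $\theta^*$, earns a positive *total* reward at every nearby probe. The summed slope $v$ must therefore correlate with that direction.

**Theorem 7 ($\mathcal{CL}$: accuracy and cost).** Let (A.2) and (A.3) hold with $\mathcal U=\mathbb R^M$, $0<a\le a_0$, and
$$N\le a^2N_a.$$
Suppose $\|\xi\|\le1$. Run $\mathcal{CL}$ after increasing $\kappa$, if necessary, so that $a\ge\min(a_0,1/\ln N)$. With probability at least $1-\alpha$, every sensor ends with
$$\|x-\theta^*\|\le C(\|\xi\|+\epsilon)\ln N .$$
The algorithm sends at most $CN^2M^2\ln^C\!\big(NM/(\epsilon\alpha)\big)$ bits, whatever the dimensions $M_n$.

**Theorem 8 (Converse).** Let $\mathcal U=\mathbb R^M$, $0<a\le a_0$, and
$$N\ge a^{-7}N_a.$$
For all sufficiently large $M$, depending on $N$ and $a$, locating the parameter requires at least $\exp(cM/N_a^2)$ bits. This holds even for $C^\infty$ models with $M_n=M+1$.

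The model classes grow with $\kappa$, so substitution in these theorems gives the threshold.

**Corollary 9.** Let $\mathcal U=\mathbb R^M$ and $c_*=\pi\zeta/2=1.884\ldots$. For every $\eta\in(0,1)$ and every sufficiently large fixed $N$, the number of bits needed to locate the parameter is

- polynomial in $M$ if $\sqrt{\kappa^2-1}\le(c_*-\eta)/\ln N$;
- at least exponential in $M$ if $\sqrt{\kappa^2-1}\ge(c_*+\eta)/\ln N$.

The classical one-step correction removes the factor $\ln N$ asymptotically.

**Corollary 10 (Asymptotic normality).** Assume (A.1)–(A.4), with $\mathcal U,a,N$ as in Theorem 7, and let $f$ be a fixed $C^1$ model. Put $D=Df(\theta^*)$ and $D^+=(D^TD)^{-1}D^T$. For each horizon $i$, the sensors can compute a common estimate $\hat\theta_i$ within $i$ iterations such that
$$\sqrt i\,(\hat\theta_i-\theta^*)\Longrightarrow\mathcal N\big(0,\,D^+S(D^+)^T\big).$$
This is the limit law of centralized least squares. Its covariance is the Cramér–Rao bound when the noise is white and Gaussian.

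*Proof.* Use the first $i-\lceil\sqrt i\rceil$ observations, and run $\mathcal{CL}$ with $\epsilon=\alpha=1/i$. Its output satisfies $x-\theta^*=O_P(i^{-1/2})$.

Next add the local terms $Df_n(x)^TDf_n(x)$ and $Df_n(x)^T(y_n-f_n(x))$ to precision $1/i$, and form $\hat\theta_i=x+Df(x)^+(y-f(x))$. By (1), $Df^TDf\succeq I$. Taylor expansion then gives $\hat\theta_i-\theta^*=D^+\xi+o_P(i^{-1/2})$, and the central limit theorem applies.

The communication takes a number of iterations polylogarithmic in $i$, which is eventually below $\sqrt i$. ∎

### C. Convergence of $\mathcal{CL}$: Proof of Theorem 7

All numerical inequalities below hold once $a_0$ is small enough. Increasing $a$ to $\min(a_0,1/\ln N)$ preserves the hypothesis, since then $N\le e^{1/a}\le a^2N_a$. We may thus assume $1/a\le C\ln N$. The proof has three steps.

**(I) Monotonicity at scale $t$.** Derivatives of $f$ may carry no information about the direction of $\theta^*$. Finite differences at scale $t$ do. The reason is the following bound, proved in Appendix B.

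**Lemma 11.** Let $a\le0.01$, and let a curve $\Gamma$ in Euclidean space satisfy $|\sigma-\sigma'|\le\|\Gamma(\sigma)-\Gamma(\sigma')\|\le\kappa|\sigma-\sigma'|$ on $\mathbb R$. For $0<\Lambda\le\pi\zeta/(2a)$,
$$\angle\big(\Gamma(e^{-\Lambda})-\Gamma(-e^{-\Lambda}),\ \Gamma(1)-\Gamma(-1)\big)\le a\Lambda/\zeta+8a .$$

**Lemma 12.** Let $h=\theta^*-x$, $r=\|h\|>0$, and $e=y-f(x)$. Suppose $\|\xi\|\le ar$. For every $p\in B(x,3r/2)$,
$$\langle e,\ f(p+th)-f(p)\rangle\ge20\,a\,t\,r\,\|e\| .$$

*Proof.* Put $p'=p+th/2$ and $m=\frac12[f(p'+h)-f(p'-h)]$. The four points $p'+h,\ p'-h,\ \theta^*,\ x$ have diameter at most $4r$. Their linear combination with coefficients $(\lambda_j)=(\frac12,-\frac12,-1,1)$ vanishes.

For coefficients with sum zero and any vectors $z_j$,
$$\Big\|\sum_j\lambda_jz_j\Big\|^2=-\sum_{j<l}\lambda_j\lambda_l\|z_j-z_l\|^2 .$$
Applying $f$ increases each squared distance among our points by an amount in $[0,16a^2r^2]$. Hence $\|m-f(\theta^*)+f(x)\|\le\frac32\cdot4ar=6ar$, and so $\|m-e\|\le7ar$. Since $\|m\|\ge r$, we obtain $\angle(m,e)\le8a$.

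Apply Lemma 11 to $\Gamma(\sigma)=f(p'+\sigma h)/r$, with $\Lambda=\ln(2/t)=\zeta(\frac\pi{2a}-37)$. It follows that
$$\angle\big(f(p+th)-f(p),\,e\big)\le\frac\pi2-21a .$$
Finally, $\|f(p+th)-f(p)\|\ge tr$ and $\sin21a\ge20a$. ∎

**(II) The intercepts are small and the probes stay close.** We work within one stage, conditionally on the earlier stages.

**Lemma 13.** With probability at least $1-\alpha/(2J)$, we have $\sum_n\beta_n\le3a$. Moreover, in every round,
$$\mathbb P\big(\|p^l-x\|>\rho\mid\text{past}\big)\le a .$$

*Proof.* Each $f_n$ is $\kappa$-Lipschitz. Thus $|R_n^l|\le L_n$ on $\mathcal G$, and $\sum_nL_n\le2\kappa\sqrt N$.

Condition on the past and on the current draws of all sensors other than $n$. The function
$$\psi(z)=\frac1{t\rho^2}\Big\langle e_n,\ f_n\Big(x+\rho t\Big(z+\sum_{n'\ne n}W_{n'}\Big)\Big)\Big\rangle$$
is $(L_n/2)$-Lipschitz. Let $X_j$ be a random walk from $0$ with step law $q_n^l$. Because the steps have mean zero, $\mathbb E\|X_j\|^2\le4j$. Therefore
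$$\mathbb E\,q_n^l[R_n^l]=\frac1k\sum_{j=0}^{k-1}\mathbb E\big[\psi(X_{j+1})-\psi(X_j)\big]=\frac{\mathbb E\psi(X_k)-\psi(0)}k\le\frac{L_n}{\sqrt k}.$$

Given the past, the total reward $\sum_nq_n^l[R_n^l]$ thus has mean at most $2\kappa\sqrt{N/k}\le a$. Its absolute value is at most $2\kappa\sqrt N$. By Azuma–Hoeffding, its average over the $T$ rounds is at most $2a$, except with probability $\alpha/(2J)$.

On this event, the regret bound (R.2), applied at each sensor, gives
$$\sum_n\beta_n\le2a+2\sum_nL_n\sqrt{\ln|\mathcal G|/T}\le3a .$$

For the second claim, the $W_n$ are conditionally independent with mean zero. Hence
$$\mathbb E\Big[\frac{\|p^l-x\|^2}{\rho^2}\,\Big|\,\text{past}\Big]\le2t^2Nk\le\frac{12t^2N^2}{a^2}\le48e^{74\zeta}a^2\le a .$$
This is where we use $N\le a^2N_a$. Markov's inequality finishes the proof. ∎

**(III) Contraction.** Put $R^l=\sum_nR_n^l$ and $\bar R=\sum_n\bar R_n$. By (1) and $\|e\|\le\rho$, these functions are $\kappa$-Lipschitz on $\mathbb R^M$. They vanish at $0$. When $\sum_n\beta_n\le3a$, summing (6) gives
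$$\langle v,u\rangle\ge\bar R(u)-3a,\qquad u\in\mathcal G. \tag{7}$$
If $v\ne0$, take $u$ within $a/2$ of $-v/\|v\|$. Then $(1-a/2)\|v\|\le\kappa(1+a/2)+3a$. Thus $\|v\|\le1.1$ and $\|\tilde v\|\le1.2$.

Let $r=\|\theta^*-x\|$ and $r_0=(\|\xi\|+\epsilon)/a$. Write $x^+$ for the updated estimate.

*Case $r\ge r_0$.* Both $\|e\|$ and $\rho$ lie in $[(1-a)r,(1+2a)r]$. Put $u^*=(\theta^*-x)/\rho$. Lemma 12 gives $R^l(u^*)\ge19a$ whenever $\|p^l-x\|\le\rho$, and $|R^l(u^*)|\le2$ always.

By Lemma 13, the conditional mean of $R^l(u^*)$ is at least $16a$. By Azuma–Hoeffding, $\bar R(u^*)\ge15a$, except with probability $\alpha/(2J)$.

Apply (7) at a grid point within $a/2$ of $u^*$. Allowing for the rounding of $v$, we obtain $\langle\tilde v,u^*\rangle\ge10a$. Hence
$$\|x^+-\theta^*\|^2=r^2-10a\rho^2\langle\tilde v,u^*\rangle+25a^2\rho^2\|\tilde v\|^2\le r^2-64a^2\rho^2\le(1-60a^2)r^2 .$$

*Case $r<r_0$.* Here $\rho\le2r_0$, so the step has length at most $12ar_0$. Thus $\|x^+-\theta^*\|\le2r_0$.

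With probability at least $1-\alpha$, these conclusions hold in all stages. The final error is then at most
$$\max\{2r_0,(1-30a^2)^J\}=2r_0\le C(\|\xi\|+\epsilon)\ln N .$$

It remains to count bits. The $W_n$ lie on the lattice and are added exactly. Inequality (6), with $|\bar R_n|\le3$ and $\beta_n\le3$, gives $\|v_n\|\le7$. On the successful event, $\|e\|\le C/a$ throughout. Words of $O(\ln(NM/\epsilon))$ bits therefore suffice, with overflows clipped. There are $O(JT)$ sums of at most $M$ coordinates each, which gives the stated cost. ∎

### D. The Converse: Proof of Theorem 8

We extend the maps of Section III-C to the whole space. Each direction $u_j$ is turned toward $w$ slowly, over many scales. Put
$$b=\frac{a(1-5a)}\zeta,\qquad \delta=\tfrac14e^{-\pi/(2b)},\qquad \varrho(x)=\sqrt{1+\|x\|^2}.$$
Then $1/\delta\le CN_a$.

Choose a smooth function $\Phi$ with $0\le\Phi'\le b$, equal to $0$ on $(-\infty,\ln\delta]$ and to $\pi/2$ on $[\ln\frac12,\infty)$. For a unit vector $u$, write $\sigma=\langle x,u\rangle$ and $\phi=\Phi(\ln(|\sigma|/\varrho))$, with $\phi=0$ when $\sigma=0$. Define
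$$F_u(x)=x+\sigma(\cos\phi-1)\,u+\sigma\sin\phi\;w .$$
This map is smooth, has bounded second derivatives, and sends $u$ to $w$. The next lemma is proved in Appendix C.

**Lemma 14.** For all $x\ne x'$,
$$1-(\zeta^2-1)b^2\le\frac{\|F_u(x)-F_u(x')\|^2}{\|x-x'\|^2}\le1+b^2 .$$

**The models.** Take $u_1,\dots,u_K$ and $s$ from Lemma 5. Let $\sigma_j,\phi_j$ correspond to $u_j$, and put
$$P_j=\sigma_j(\cos\phi_j-1),\qquad Q_j=\sigma_j\sin\phi_j .$$
Call $j$ *active* at $x$ if $|\sigma_j|\ge\delta\varrho(x)$. An inactive index has $P_j=Q_j=0$ near $x$. By Lemma 5(ii), fewer than $s$ indices are active at any point.

Since $\sigma_j\,d\phi_j=\Phi'\cdot(d\sigma_j-\sigma_j\,d\varrho/\varrho)$, we have
$$\|d(P_j,Q_j)\|\le3|d\sigma_j|+|\sigma_j|\,\|dx\|/\varrho .$$
Summing squares over the active indices and using Lemma 5(ii) shows that $(P,Q):\mathbb R^M\to\mathbb R^{2K}$ is $32$-Lipschitz.

Simply adding the $Q_j$ would give one sensor too large a Lipschitz constant, so we saturate the sum. Let $\ell=\lceil\sqrt s\,\rceil$, and define
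$$\Psi_A(x)=\max_{I\subset A,\ |I|\le\ell}\ \sum_{j\in I}Q_j(x)\ +\min_{I\subset A,\ |I|\le\ell}\ \sum_{j\in I}Q_j(x),$$
$$G_A(x)=x+\sum_{j\in A}P_j(x)u_j+\Psi_A(x)\,w .$$
The function $\Psi_A$ equals $\sum_{j\in A}Q_j$ whenever at most $\ell$ of these terms are nonzero. Near $u_j$, only $j$ is active, and $\phi_j=\pi/2$. So for $j\in A$, the map $G_A$ is linear near $u_j$, and $G_A(u_j)=w$.

**Their distortion.** Let $A_1,\dots,A_N$ be uniquely intersecting, with common element $*$. Put $A_n'=A_n\setminus\{*\}$ and $E_n=G_{A_n}-F_{u_*}$.

Fix a point, and let $\mathcal A$ be its active set. Write $\Delta$ for the difference between the values at two sufficiently nearby points. By Lemma 5(ii), the $\mathbb R^M$-component of $\Delta E_n$ has squared norm at most $64\|\Delta P_{A_n'}\|^2$. For the $w$-component there are two cases.

- If $|A_n'\cap\mathcal A|<\ell$, the sum is unsaturated. The component has square at most $\ell\|\Delta Q_{A_n'}\|^2$.
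- Otherwise, $|\Delta\Psi_{A_n}|\le2|\Delta Q_*|+2\sqrt\ell\,\|\Delta Q_{A_n'}\|$. The component has square at most $18|\Delta Q_*|^2+8\ell\|\Delta Q_{A_n'}\|^2$.

The sets $A_n'$ are disjoint, so at most $s/\ell$ sensors fall in the second case. Summing over sensors,
$$\frac1N\sum_n\|\Delta E_n\|^2\le\frac{32^2(64+8\ell+18s/\ell)}N\|\Delta x\|^2\le\frac{CN_a}N\|\Delta x\|^2\le\frac{a^6}4\|\Delta x\|^2 .$$
This local Lipschitz bound holds globally, by subdividing segments.

Now convolve every $G_A$ with the same smooth, symmetric probability kernel of sufficiently small support. The values $G_A(u_j)=w$ are preserved, by local linearity. Since $F_{u_*}$ has bounded second derivatives, the smoothed stack $N^{-1/2}(G_{A_n})_n$ differs from $N^{-1/2}(F_{u_*})_n$ by an $a^3$-Lipschitz map.

By Lemma 14, its squared distortion is at most
$$\left(\frac{\sqrt{1+b^2}+a^3}{\sqrt{1-(\zeta^2-1)b^2}-a^3}\right)^2=1+a^2-6a^3+O(a^4)\le\kappa^2 .$$
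After a rescaling that depends only on $a$ and $N$, Lemma 6 applies. Since $K=\lfloor\frac12e^{\delta^2M/66}\rfloor$ and $\delta\ge c/N_a$, the theorem follows. ∎

**Remark 15 (Local computation).** Our algorithms may inspect each $f_n$ at exponentially many points. A standard hidden-direction argument, as in [17], explains why.

Let every $f_n$ be the same suitable multiple of $F_u$, with $u$ uniform on the sphere and $\theta^*=u$. The data do not depend on $u$. Near any fixed point, $F_u$ is the identity, except with probability $2e^{-\delta^2M/2}$. A method that sees the models only through values and derivatives therefore needs exponentially many evaluations.

Thus, for fixed $\kappa>1$ below the threshold, exponential local work cannot be avoided by such methods, although exponential communication can.

## V. Conclusion

For locally known models in additive noise, with unrestricted local computation, the number of sensors determines how much nonlinearity polynomial communication can handle. On arbitrary parameter sets, the boundary is $\kappa^2=N/(N-1)$. On the whole space, it is $\sqrt{\kappa^2-1}\sim\pi\zeta/(2\ln N)$. Below these boundaries, monotonicity is unnecessary. Above them, stable global observability can coexist with exponential communication cost.

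Several limitations remain. The constant $a_0$ is very small, so the second threshold is an asymptotic statement, and for moderate $N$ the explicit guarantee is that of $\mathcal{HC}$. We have not determined the whole-space threshold for a given small $N$, nor the behavior on arbitrary sets at exactly $\kappa^2=N/(N-1)$. Finally, the hard models have exponentially long descriptions, as they must, since a short description could be transmitted.

## Appendix A. Results from Communication Complexity and Online Learning

**(R.1) Promise disjointness [7].** Suppose $N$ players hold subsets of $[K]$ that are either pairwise disjoint or uniquely intersecting. Every private-coin broadcast protocol that distinguishes these cases with error at most $1/5$ sends at least $cK/N^2$ bits.

By Newman's sampling argument [16], a common-randomness protocol with error $1/10$ can be converted to such a protocol at an extra cost of $O(\ln(NK))$ bits.

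**(R.2) Following the regularized leader [15, Section 2.5].** Let $\mathcal Q$ be a nonempty closed convex set of distributions on a finite set $\mathcal G$. Let $R^1,\dots,R^T$ be any functions on $\mathcal G$ with $|R^l|\le L$. Suppose $q^l$ maximizes
$$\sum_{l'<l}q[R^{l'}]+L\sqrt{T/\ln|\mathcal G|}\,H(q)$$
over $\mathcal Q$. Then
$$\max_{q\in\mathcal Q}\sum_lq[R^l]-\sum_lq^l[R^l]\le2L\sqrt{T\ln|\mathcal G|}.$$
The bound is deterministic, so the rewards may depend on the choices $q^l$.

## Appendix B. Proof of Lemma 11

Assume $\Gamma(0)=0$, and define
$$m_\pm(\tau)=\pm e^{-\tau}\Gamma(\pm e^\tau),\qquad D_\pm=\kappa^2-\|m_\pm\|^2\in[0,a^2].$$
Put $m=\frac12(m_++m_-)$ and $D=\frac12(D_++D_-)$. The vector $m(\tau)$ is the slope of the chord over $[-e^\tau,e^\tau]$, so $\|m\|\ge1$. We must bound $\Theta=\angle(m(-\Lambda),m(0))$.

*The upper Lipschitz bound.* Almost everywhere, $m_\pm+m_\pm'=\Gamma'(\pm e^\tau)$, which has norm at most $\kappa$. Expanding the square gives $\|m_\pm'\|^2\le D_\pm+D_\pm'$. So on every interval $I$,
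$$\int_I\|m'\|^2\le\int_ID+a^2. \tag{8}$$

*The lower Lipschitz bound.* The chord over $[-e^{\tau'},e^\tau]$ has slope $\omega m_+(\tau)+(1-\omega)m_-(\tau')$, where $\omega=e^\tau/(e^\tau+e^{\tau'})$. This slope has norm at least $1$, so
$$\omega D_+(\tau)+(1-\omega)D_-(\tau')+\omega(1-\omega)\|m_+(\tau)-m_-(\tau')\|^2\le a^2 .$$
Let $d=2\zeta$. Average this inequality over the pairs $(\tau+d,\tau)$ and $(\tau,\tau+d)$. With $\omega=e^d/(1+e^d)$, convexity gives
$$\omega D(\tau+d)+(1-\omega)D(\tau)+\frac{\|m(\tau+d)-m(\tau)\|^2}{4\cosh^2\zeta}\le a^2 .$$
Integrate over $[-\Lambda,0]$. Shifting the argument of $D$ changes its integral by at most $da^2$. Using (8), we get
$$\int_{-\Lambda}^0\|m'\|^2+\frac1{4\cosh^2\zeta}\int_{-\Lambda}^0\|m(\tau+d)-m(\tau)\|^2\,d\tau\le a^2(\Lambda+d+1). \tag{9}$$

*The angle.* Since $\|m\|\ge1$, the angular speed of $m$ is at most $\|m'\|$. The first integral in (9) is therefore at least $\Theta^2/\Lambda$.

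By (8) and Cauchy–Schwarz, $m$ turns by at most $a\sqrt{d(d+1)}\le3a$ over any interval of length $d$. Put $\vartheta(\tau)=\angle(m(\tau),m(0))$. Two vectors of norm at least $1$ at angle $z\le3a$ are at distance at least $2\sin(z/2)\ge(1-a^2)z$. Hence
$$\|m(\tau+d)-m(\tau)\|\ge(1-a^2)\,|\vartheta(\tau)-\vartheta(\tau+d)| .$$
Moreover,
$$\int_{-\Lambda}^0[\vartheta(\tau)-\vartheta(\tau+d)]\,d\tau=\int_{-\Lambda}^{-\Lambda+d}\vartheta-\int_0^d\vartheta\ge d(\Theta-6a).$$

We may assume $\Theta>6a$. Applying Cauchy–Schwarz to the second integral in (9) yields
$$(1-a^2)^2\Big(1+\frac{\zeta^2}{\cosh^2\zeta}\Big)(\Theta-6a)^2\le a^2\Lambda(\Lambda+d+1)\le a^2(\Lambda+2)^2 .$$
By (2), the middle factor on the left equals $\zeta^2$. Therefore
$$\Theta\le6a+\frac{a(\Lambda+2)}{\zeta(1-a^2)}\le\frac{a\Lambda}\zeta+8a,$$
where the last step uses $a\Lambda/\zeta\le\pi/2$ and $a\le0.01$. ∎

## Appendix C. Proofs of Lemmas 5 and 14

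**Proof of Lemma 5.** Draw the $u_j$ independently and uniformly from the sphere. For a unit vector $z$, the even moments of $\sqrt M\langle z,u_j\rangle$ are at most those of a standard Gaussian. Hence
$$\mathbb P(|\langle z,u_j\rangle|\ge\delta)\le2e^{-\delta^2M/2},\qquad \mathbb E\,e^{M\langle z,u_j\rangle^2/4}\le\sqrt2 .$$
Property (i) fails with probability at most $K^2e^{-\delta^2M/2}\le1/4$.

For a set $I$ of $\min(s,K)$ indices,
$$\mathbb P\Big(\sum_{j\in I}\langle z,u_j\rangle^2>16\Big)\le2^{s/2}e^{-4M}.$$
Take a union bound over these sets and over a $\frac12$-net of the sphere with at most $5^M$ points. The total probability is at most $(2K)^s5^Me^{-4M}\le e^{-M}$.

An operator norm is at most twice its maximum on such a net. So (i) and (ii) hold together with positive probability. ∎

**Proof of Lemma 14.** Use primes for quantities evaluated at $x'$. Direct expansion gives
$$\|F_u(x)-F_u(x')\|^2=\|x-x'\|^2+4\sigma\sigma'\sin^2\frac{\phi-\phi'}2. \tag{10}$$
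There is nothing to prove when $\sigma\sigma'=0$.

Give each half-space $\{\pm\sigma>0\}$ the hyperbolic metric $\|dx\|/|\sigma|$. Its distance $d_H$ satisfies
$$\sinh\frac{d_H}2=\frac{\|x-x'\|}{2\sqrt{\sigma\sigma'}}.$$
The function $\phi$ is $b$-Lipschitz for this metric, because
$$\sigma^2\big\|\nabla\ln(|\sigma|/\varrho)\big\|^2=1-\frac{2\sigma^2}{\varrho^2}+\frac{\sigma^2\|x\|^2}{\varrho^4}\le1 .$$

If $\sigma\sigma'>0$, the last term of (10) is nonnegative. It is at most $\sigma\sigma'b^2d_H^2\le b^2\|x-x'\|^2$.

If $\sigma\sigma'<0$, reflect $x'$ in the hyperplane $u^\perp$. This leaves $\phi'$ unchanged. Let $d_H$ be the distance from $x$ to the reflected point. Then $\|x-x'\|^2=4|\sigma\sigma'|\cosh^2(d_H/2)$.

The last term of (10) is now nonpositive. By (2), its magnitude is at most
$$|\sigma\sigma'|b^2d_H^2=b^2\,\frac{(d_H/2)^2}{\cosh^2(d_H/2)}\,\|x-x'\|^2\le(\zeta^2-1)b^2\|x-x'\|^2 .\qquad∎$$
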